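# The Pontryagin Maximum Principle for Infinite-Horizon Problems in Which the Discount Dominates Only a Stabilizability Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For autonomous infinite-horizon optimal control problems, Aseev and Kryazhimskiy proved a normal-form maximum principle when the discount rate dominates the growth of the variational equation. We show that it suffices to dominate the growth that cannot be removed, uniformly in the initial time, by varying the control and the time scale. We assume uniform regularity of the data and a lower bound on the value function in a tube around the optimal trajectory. An exponential transversality estimate is obtained, together with a variational formula for the adjoint variable that stays valid when the Cauchy formula fails. For trajectories in a compact subset of the state domain, the new threshold is computed exactly in terms of abnormal extremals. For problems that are linear-convex in the control and have a compact invariant set, our condition holds for all optimal pairs if and only if each of them has a nonempty bounded set of normal adjoint variables obeying the transversality estimate.

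**Key words.** optimal control, infinite horizon, maximum principle, transversality conditions, dominating discount, stabilizability

**AMS subject classifications.** 49K15, 93D15, 91B62

## 1. Introduction

The subject of this paper is the problem (P):

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,\qquad x(0)=x_0;\tag{1.1}$$

$$\text{maximize } J(x,u)=\int_0^\infty e^{-\rho t}g(x(t),u(t))\,dt.\tag{1.2}$$

The set $U\subset\mathbb R^d$ is nonempty and compact, $G\subset\mathbb R^n$ is open, $x_0\in G$, and $\rho\ge0$. The functions $f,g,f_x,g_x$ are continuous on $G\times U$. No convexity is assumed unless stated.

A pair $(u,x)$ is admissible if $u$ is measurable and $x$ solves (1.1) in $G$ on $[0,\infty)$. We read (1.2) as the lower limit of the integrals over $[0,T]$. Let $V(\xi)$ be the supremum of $J$ for the initial state $\xi$, with $\sup\emptyset=-\infty$. An admissible pair is optimal if its payoff is finite and equals $V(x_0)$.

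Fix an optimal pair $(u_*,x_*)$. Under each set of assumptions used below, its payoff converges absolutely. The adjoint equation is

$$\dot\psi=-f_x(x_*,u_*)^\top\psi-\psi^0e^{-\rho t}g_x(x_*,u_*).\tag{1.3}$$

Put

$$\hat g(t,v)=e^{-\rho t}g(x_*(t),v)-\rho\int_t^\infty e^{-\rho s}g(x_*(s),u_*(s))\,ds,$$

$$h(t,v)=\langle\psi(t),f(x_*(t),v)\rangle+\psi^0\hat g(t,v).$$

The maximum condition [12] and the stationarity condition for the Hamiltonian [16], [3] together amount to

$$h(t,v)\le0=h(t,u_*(t))\quad\text{for a.a. }t\ge0\text{ and all }v\in U.\tag{1.4}$$

A *multiplier* is a nonzero pair $(\psi,\psi^0)$, $\psi^0\ge0$, satisfying (1.3) and (1.4). If $\psi^0=1$, we call $\psi$ a *normal multiplier*.

Our starting point is a theorem that uses the following assumptions.

**(H1)** Every control has a trajectory in $G$ on $[0,\infty)$. There is a positive nonincreasing function $\omega_0$, tending to zero, such that for all admissible pairs and all $t\ge0$,
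$$e^{-\rho t}\max_{v\in U}|g(x(t),v)|+\int_t^\infty e^{-\rho s}|g(x(s),u(s))|\,ds\le\omega_0(t).$$

**(H2)** There are $C,r\ge0$ and $\lambda\in\mathbb R$ with $\rho>(r+1)\lambda$ such that $\|g_x(x,v)\|\le C(1+\|x\|^r)$ on $G\times U$ and, for all admissible pairs,
$$\|x(t)\|\le C(1+e^{\lambda t}),\qquad \|Y(t)\|\le Ce^{\lambda t}.$$
Here $\dot Y=f_x(x,u)Y$ and $Y(0)=I$. We write $Y_*$ for the matrix of the optimal pair.

**THEOREM 1** (Aseev and Kryazhimskiy [3, Theorem 4]). *Assume (H1) and (H2). Let $U$ be convex, $f$ affine in $u$, $g$ concave in $u$, and $\langle x,f(x,u)\rangle\le C(1+\|x\|^2)$. Then the Cauchy formula*

$$\psi(t)=[Y_*(t)^\top]^{-1}\int_t^\infty e^{-\rho s}Y_*(s)^\top g_x(x_*(s),u_*(s))\,ds\tag{1.5}$$

*defines a normal multiplier, and the integral converges absolutely.*

This theorem extended the work of Aubin and Clarke [5] on linear systems, and its assumptions have since been much weakened; see [2], [4]. Aseev and Veliov [4] obtain (1.5) for nonautonomous problems, with possibly divergent payoffs, from an integrable bound on the trajectories generated by $u_*$ from nearby initial states. Khlopin [14], [15] gives boundary conditions without growth assumptions, in terms of gradients of the payoff of $u_*$ with respect to the initial state. These allow $\psi^0=0$ and give normality when the gradients are bounded. See also Aseev's approach through the conditional cost [1].

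In other directions, Cannarsa and Frankowska [8] derive the normal form from Lipschitz continuity of the value function. Smirnov [19] formulates transversality through Lyapunov exponents, and Weber [22] gives explicit bounds on $\psi$ for a class of discounted problems. Faulwasser and Kellett [10] use controllability or stabilizability at a steady state in undiscounted strictly dissipative problems, with normality assumed.

The normality criteria in Theorem 1, [4], and [15] measure how a perturbation of the state grows while the control is kept fixed. They typically fail when the optimal control holds the system near an unstable motion and $\rho$ is small. We let the control respond, and replace the variational equation by

$$\dot y=f_x(x_*,u_*)y+\int_Uf(x_*,v)\,m_t(dv)-b(t)f(x_*,u_*).\tag{1.6}$$

Here $m_t$ is a weakly measurable family of finite nonnegative Borel measures on $U$, $b\ge0$ is measurable, and the *effort* $a(t)=m_t(U)+b(t)$ is locally integrable. We call $(y,m,b)$ a *variation*. Inputs with $m_t(U)=b(t)$ describe needle variations, and the others also change the time scale.

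Let $\lambda_*$ be the infimum of the growth rates of $y$ and $a$ that can be achieved from every initial vector, uniformly in the initial time (see section 4). Suppose, for simplicity, that $\rho>0$, that $x_*$ stays in a compact subset of $G$, and that $V$ is bounded below near that set. Our main result, Theorem 3, then says that

$$\rho>\lambda_*\quad\Longrightarrow\quad\text{there is a normal multiplier with }\|\psi(t)\|\le Ce^{-\rho t},$$

and it describes all such multipliers. One can have $\lambda_*=-\infty$ however fast $Y_*$ grows. Theorem 3 also covers unbounded trajectories through time-dependent norms. Theorems 4 and 5 compute $\lambda_*$ in the compact case and show in what sense the condition is necessary.

Theorems 1 and 3 are both derived from a single estimate, Theorem 2. Unlike [4] and [15], we treat only autonomous problems with finite optimal value.

We use penalized finite-horizon problems as in [3], with Ekeland's principle [9] in place of convexity, and the classical change of time (compare [16]). Equation (1.6) defines a convex process. The duality in section 5 is a time-dependent analogue of the controllability and stabilizability tests for constant convex processes in [6], [20]. Passing to limits of time shifts is standard in the Sacker–Sell theory [18], and the zero level of the Hamiltonian plays a similar role in Bernstein-type gradient estimates [7].

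## 2. Small discount rates: Counterexamples

In both examples $G=\mathbb R$, $\beta>0$, $\rho>0$, and

$$\dot x=\beta\sin x+u,\qquad x(0)=0.$$

All assumptions of Theorem 1 hold if $\rho>\beta$.

*Example 1.* Let $U=[-1,1]$ and
$$g(x,u)=\rho\sin x-(\beta\sin x+u)\cos x-u^2-\sin^2x.$$
Differentiating $e^{-\rho t}\sin x(t)$, we find that, for any initial state,
$$J(x,u)=\sin x(0)-\int_0^\infty e^{-\rho t}(u^2+\sin^2x)\,dt.$$
Thus $u_*=0$, $x_*=0$ is the only optimal pair, and $Y_*(t)=e^{\beta t}$.

The maximum condition forces $\psi(t)=\psi^0e^{-\rho t}$. Up to a factor, the only multiplier is therefore the normal one, $\psi(t)=e^{-\rho t}$. At $t=0$ the right-hand side of (1.5) is $(\rho-\beta)\int_0^\infty e^{(\beta-\rho)s}ds$ if $\rho\ne\beta$, and its integrand vanishes if $\rho=\beta$. So (1.5) gives the wrong value for $\rho=\beta$ and diverges for $\rho<\beta$.

Now apply $u_*$ from a small $\xi>0$. Then $\tan(x(t)/2)=e^{\beta t}\tan(\xi/2)$. The trajectory crosses $[\pi/4,3\pi/4]$ during an interval of fixed length beginning at time $\beta^{-1}\ln(1/\xi)+O(1)$. Its payoff is at most $\xi-c\,\xi^{\rho/\beta}$ with $c>0$. Hence, for $\rho<\beta$, no criterion requiring a Lipschitz payoff for the fixed control $u_*$ applies.

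*Example 2.* Let $U=[-1,0]$ and $g(x,u)=\arctan x$. All trajectories are nonpositive, so $u_*=0$, $x_*=0$ is again optimal. The maximum condition requires $\psi\ge0$. For $\psi^0=1$, however,
$$e^{\beta t}\psi(t)=\psi(0)-\int_0^te^{(\beta-\rho)s}ds,$$
which tends to $-\infty$ if $\rho\le\beta$. The problem is then abnormal, a phenomenon known from [12], [16].

The two problems have the same optimal pair and the same matrix $Y_*$. We shall see that $\lambda_*=-\infty$ in Example 1 and $\lambda_*=\beta$ in Example 2.

## 3. Basic constructions

Let $P(t)$, $t\ge0$, be a locally Lipschitz family of $n\times n$ matrices. Put
$$|y|_t=\|P(t)y\|,\qquad D(t)=\{x\in\mathbb R^n:|x-x_*(t)|_t\le1\}.$$
We work in one of two settings. In the *global setting*, (H1) holds and $P\equiv0$. In the *local setting*, the following two assumptions hold with a constant $C_0>0$.

**(B1)** Each $P(t)$ is invertible, $D(t)\subset G$, and $\|\dot PP^{-1}\|\le C_0$ a.e. For $t\ge0$, $x\in D(t)$, $v\in U$, and $y\in\mathbb R^n$,
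$$|f(x,v)|_t\le C_0,\qquad |f_x(x,v)y|_t\le C_0|y|_t,$$
$$|(f_x(x,v)-f_x(x_*(t),v))y|_t\le\varkappa(|x-x_*(t)|_t)\,|y|_t,$$
where $\varkappa$ is nondecreasing and $\varkappa(0+)=0$.

**(B2)** There is $\nu>0$ such that, for the same $t,x,v,y$,
$$e^{-\rho t}|g(x,v)|\le C_0e^{-\nu t},\qquad e^{-\rho t}|\langle g_x(x,v),y\rangle|\le C_0e^{-\nu t}|y|_t.$$
Moreover, $e^{-\rho t}V(x)\ge-C_0e^{-\nu t}$ whenever $x\in D(t)$ is reachable from $x_0$ in finite time.

Constant $P$ is used in section 5. For an unbounded example, let $G$ be a cone, and let $f$ and $g\ge0$ be positively homogeneous in $x$ of degrees $1$ and $\sigma$. Suppose that all trajectories exist on $[0,\infty)$, that $e^{-\gamma t}x_*(t)$ stays in a compact subset of $G$, and that $\rho>\sigma\gamma$. Then (B1) and (B2) hold with $\nu=\rho-\sigma\gamma$ and $P(t)=\varepsilon^{-1}e^{-\gamma t}I$ for small $\varepsilon$.

A *process* on $[0,T]$ is a measurable map $\pi=(u,\theta):[0,T]\to U\times[\frac12,\frac32]$ for which
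$$\dot x=\theta f(x,u),\qquad\dot\tau=\theta,\qquad x(0)=x_0,\qquad\tau(0)=0$$
has a solution with $x(t)\in G$. Put
$$\pi_*=(u_*,1),\qquad E(\pi)=\{t:\pi(t)\ne\pi_*(t)\},\qquad J_T(\pi)=\int_0^T\theta e^{-\rho\tau}g(x,u)\,dt.$$
Let $\Pi_T$ be the set of processes with $\operatorname{meas}E(\pi)\le1$ and $x(t)\in D(t)$ on $[0,T]$. For these, $|\tau(t)-t|\le\frac12$.

With $\tau$ as the time variable, a process becomes a solution of (1.1) on $[0,\tau(T)]$ with payoff $J_T(\pi)$. Therefore
$$J_T(\pi)+e^{-\rho\tau(T)}V(x(T))\le V(x_0)=J_T(\pi_*)+\int_T^\infty e^{-\rho t}g(x_*,u_*)\,dt.$$
It follows that there is a positive nonincreasing function $\omega$, tending to zero, such that for all $T$, all $\pi\in\Pi_T$, and all $t\le T$,

$$e^{-\rho\tau(t)}\max_{v\in U}|g(x(t),v)|+\int_t^T\theta e^{-\rho\tau}|g(x,u)|\,ds\le\omega(t),\tag{3.1}$$

$$J_T(\pi)\le J_T(\pi_*)+\omega(T).\tag{3.2}$$

In the global setting we take $\omega(t)=2\omega_0(\max\{t-1,0\})$. In the local setting we take a sufficiently large multiple of $e^{-\nu t}$.

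We call $\pi\in\Pi_T$ *$\delta$-close* if $\operatorname{meas}E(\pi)\le\delta$ and $|x(t)-x_*(t)|_t\le\delta$ on all of $[0,T]$.

**LEMMA 1.** *In either setting, for every $\delta\in(0,1)$ there is $K\ge1$ with the following property. Let $T\ge1$ and $w(t)=K\sqrt{\omega(t)\omega(T)}$. Then there is a $\delta$-close process $\pi\in\Pi_T$ such that:*

*(i) $\operatorname{meas}(E(\pi)\cap[0,S])\le\sqrt{\omega(T)/\omega(S)}$ for all $S\le T$;*

*(ii) if $\psi_T$ and $h_T$ are defined by*

$$\dot\psi_T=-\theta f_x(x,u)^\top\psi_T-\theta e^{-\rho\tau}g_x(x,u)+2wP^\top P(x-x_*),\qquad\psi_T(T)=0,\tag{3.3}$$

$$h_T(t,v)=\langle\psi_T(t),f(x(t),v)\rangle+e^{-\rho\tau(t)}g(x(t),v)-\rho\int_t^T\theta e^{-\rho\tau}g(x,u)\,ds,$$

*then, for a.a. $t\in[0,T]\setminus E(\pi)$ and all $v\in U$,*

$$|h_T(t,u_*(t))|\le2w(t),\qquad h_T(t,v)\le3w(t).\tag{3.4}$$

*Proof.* The function $w$ lies between two positive constants on $[0,T]$. Hence the measurable maps $[0,T]\to U\times[\frac12,\frac32]$ form a complete space under the metric
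$$\operatorname{dist}(\pi,\pi')=\int_{\{\pi\ne\pi'\}}w\,dt$$
(see [9]). By Gronwall's inequality, the processes form an open subset, on which $(x,\tau)$ depends continuously on $\pi$ in the uniform norm.

The set $\Pi_T$ is closed. Indeed, in the global setting every map is a process. In the local setting the trajectories of $\Pi_T$ lie in the compact set $\bigcup_{t\le T}D(t)\subset G$.

The functional
$$\mathcal F(\pi)=J_T(\pi)-\int_0^Tw\,|x-x_*|_t^2\,dt$$
is continuous on $\Pi_T$ and bounded above by (3.2). Ekeland's principle gives $\pi\in\Pi_T$ such that

$$\mathcal F(\pi)\ge\mathcal F(\pi_*)+\operatorname{dist}(\pi,\pi_*),\qquad\mathcal F(\pi')\le\mathcal F(\pi)+\operatorname{dist}(\pi',\pi)\quad(\pi'\in\Pi_T).\tag{3.5}$$

The first inequality and (3.2) give
$$\int_0^Tw\,\bigl(\mathbf 1_{E(\pi)}+|x-x_*|_t^2\bigr)\,dt\le\omega(T).$$
Since $w\ge\sqrt{\omega(S)\omega(T)}$ on $[0,S]$, this proves (i). Since $w\ge K\omega(T)$, it also gives

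$$\operatorname{meas}E(\pi)+\int_0^T|x-x_*|_t^2\,dt\le1/K.\tag{3.6}$$

In the local setting, $P(x-x_*)$ is $4C_0$-Lipschitz in $t$. If its norm exceeds $\delta$ somewhere, the integral in (3.6) is at least $\frac{\delta^2}{4}\min\{\frac12,\frac{\delta}{8C_0}\}$. Thus, in both settings, $\pi$ is $\delta$-close for a large $K$ independent of $T$.

As $\delta<1$, all sufficiently short needle variations of $\pi$ belong to $\Pi_T$. Apply the second inequality in (3.5) to the needle with value $(v,\vartheta)$ at a common Lebesgue point $t$ of $w$, $\theta$, $\theta f(x,u)$, and $\theta g(x,u)$. The variable adjoint to $x$ is $\psi_T$, and the variable adjoint to $\tau$ is the last term of $h_T$. The usual first variation formula for a free endpoint yields
$$\vartheta h_T(t,v)-\theta(t)h_T(t,u(t))\le w(t).$$
For $t\notin E(\pi)$, take $v=u_*(t)$ with $\vartheta=\frac12$ and $\vartheta=\frac32$. This gives the first inequality in (3.4). Taking $\vartheta=1$ gives the second. $\square$

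A *variation along a process* $\pi\in\Pi_T$ is a triple $(y,m,b)$, with $m,b$ as in (1.6) and $a=0$ on $E(\pi)$, such that
$$\dot y=\theta f_x(x,u)y+\int_Uf(x,v)\,m_t(dv)-bf(x,u).$$
Write $q^\pm=\max\{\pm q,0\}$. The cost of correcting a perturbation $\eta$ at time $s$ is
$$N_\pi(s,\eta)=\inf\int_s^T\Bigl[\theta e^{-\rho\tau}\langle g_x(x,u),y\rangle^-+\omega(t)\bigl(|y|_t+a\bigr)\Bigr]dt,$$
where the infimum is over variations on $[s,T]$ with $y(s)=\eta$.

Let $N_\delta(s,\eta)\in[0,\infty]$ be the supremum of $\limsup_kN_{\pi_k}(s,\eta)$ over all sequences of $\delta$-close processes $\pi_k\in\Pi_k$ such that $\operatorname{meas}(E(\pi_k)\cap[0,S])\to0$ for every $S$.

**THEOREM 2.** *In either setting, for every $\delta\in(0,1)$ there are a constant $C_1$ and a multiplier $(\psi,\psi^0)$ such that*

$$-\langle\psi(s),\eta\rangle\le\psi^0C_1N_\delta(s,\eta)\quad\text{whenever }N_\delta(s,\eta)<\infty.\tag{3.7}$$

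*If $N_\delta(0,\eta)<\infty$ for all $\eta$, one can take $\psi^0=1$.*

*Proof.* Apply Lemma 1 with $T=k=1,2,\dots$, and mark the resulting objects with the index $k$. Put $C_1=3K+1+\rho$. By (3.1), (3.4), and $w_k\le K\omega$, for a.a. $t\notin E(\pi_k)$ and all $v\in U$,
$$\langle\psi_k,f(x_k,v)\rangle\le C_1\omega(t),\qquad-\langle\psi_k,f(x_k,u_k)\rangle\le C_1\omega(t).$$
Together with (3.3), this shows that every variation along $\pi_k$ satisfies
$$\frac d{dt}\langle\psi_k,y\rangle\le\theta_ke^{-\rho\tau_k}\langle g_x(x_k,u_k),y\rangle^-+2K\omega|y|_t+C_1\omega a.$$
Integrating and using $\psi_k(k)=0$, we obtain

$$-\langle\psi_k(s),\eta\rangle\le C_1N_{\pi_k}(s,\eta).\tag{3.8}$$

By Lemma 1(i), $x_k\to x_*$ and $\tau_k(t)\to t$ locally uniformly. Also $w_k\to0$ uniformly. Put $c_k=(1+\|\psi_k(0)\|)^{-1}$. Choose a subsequence along which $(c_k\psi_k(0),c_k)$ converges; the limit is nonzero. By Lemma 1(i) and the Borel–Cantelli lemma, we may also arrange that almost every $t$ belongs to only finitely many $E(\pi_k)$.

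The coefficients of (3.3) converge in $L^1_{\rm loc}$. Hence $(c_k\psi_k,c_k)$ converges locally uniformly to a nonzero solution $(\psi,\psi^0)$ of (1.3). By (3.1), the integral in $h_k$ converges to the integral in $\hat g$. Multiplying (3.4) and (3.8) by $c_k$ and passing to the limit gives (1.4) and (3.7).

Finally, if $\psi^0=0$ and $N_\delta(0,\cdot)$ is finite, then (3.7) gives $\psi(0)=0$, which is impossible. $\square$

**COROLLARY 1.** *The conclusion of Theorem 1 holds under (H1) and (H2) alone.*

*Proof.* Use the global setting, and put $\alpha=\min\{\rho-\lambda,\rho-(r+1)\lambda\}>0$. Take any sequence $\pi_k$ as in the definition of $N_\delta$. After the change of time, extend $\pi_k$ to an admissible pair, with fundamental matrix $Y_k$. The variation with zero effort is $y(t)=Y_k(\tau_k(t))Y_k(\tau_k(s))^{-1}\eta$. By (H2),
$$N_{\pi_k}(s,\eta)\le C'e^{-\alpha\tau_k(s)}\|Y_k(\tau_k(s))^{-1}\eta\|.$$
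Hence $N_\delta(s,\eta)\le C'e^{-\alpha s}\|Y_*(s)^{-1}\eta\|$. Theorem 2 gives a normal multiplier with $Y_*(s)^\top\psi(s)\to0$. Integrating $\frac d{dt}Y_*^\top\psi=-e^{-\rho t}Y_*^\top g_x$ gives (1.5). Absolute convergence follows from (H2). $\square$

That convexity can be dropped here is known [4]. The corollary is included to show that Theorem 2 contains Theorem 1.

The monotone case [3, Theorem 2] also follows. There $g_x>0$ and $f_x$ has nonnegative off-diagonal entries along admissible pairs, and $f(x_0,u_0)>0$ for some $u_0\in U$, with inequalities read componentwise. Zero effort gives $N_\delta(s,\eta)=0$ for $\eta\ge0$, so $\psi\ge0$. The inequality $h(0,u_0)\le0$ excludes $\psi^0=0$, and (1.3) then gives $\psi>0$.

## 4. Normal-form maximum principle under stabilizability

In this section we use the local setting. The *stabilizability exponent* $\lambda_*\in[-\infty,\infty)$ is the infimum of the real numbers $\lambda$ for which there is $M$ with the following property: for all $s\ge0$ and $\eta\in\mathbb R^n$, some variation (1.6) on $[s,\infty)$ satisfies

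$$y(s)=\eta,\qquad|y(t)|_t+a(t)\le Me^{\lambda(t-s)}|\eta|_s\quad\text{for a.a. }t\ge s.\tag{4.1}$$

Zero effort is allowed, so $\lambda_*$ does not exceed the uniform growth rate of $Y_*(t)Y_*(s)^{-1}$ in these norms.

A variation on $[0,\infty)$ is *tempered* if $\int_0^\infty e^{-\nu t}(|y|_t+a)\,dt<\infty$. The payoff rate of a variation is
$$\ell(t)=e^{-\rho t}\langle g_x(x_*,u_*),y\rangle+\int_U\hat g(t,v)\,m_t(dv)-b(t)\hat g(t,u_*(t)).$$
By (B2),

$$|\ell(t)|\le C_0(1+\rho/\nu)\,e^{-\nu t}\bigl(|y(t)|_t+a(t)\bigr).\tag{4.2}$$

Let $\Psi$ be the set of normal multipliers that satisfy, for some constant $C$, the transversality estimate

$$|\langle\psi(t),\eta\rangle|\le Ce^{-\nu t}|\eta|_t\quad\text{for all }t\ge0,\ \eta\in\mathbb R^n.\tag{4.3}$$

Put $\Psi(0)=\{\psi(0):\psi\in\Psi\}$.

**THEOREM 3.** *Let $(u_*,x_*)$ be optimal, let (B1) and (B2) hold, and let $\nu>\lambda_*$. Then:*

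*(i) $\Psi$ is nonempty;*

*(ii) a solution $\psi$ of (1.3) with $\psi^0=1$ belongs to $\Psi$ if and only if*

$$\langle\psi(0),y(0)\rangle\ge\int_0^\infty\ell\,dt\quad\text{for every tempered variation};\tag{4.4}$$

*(iii) one constant $C$ in (4.3) serves for all $\psi\in\Psi$, the set $\Psi(0)$ is convex and compact, and for every $\eta\in\mathbb R^n$,*

$$\min_{\psi\in\Psi}\langle\psi(0),\eta\rangle=\sup\Bigl\{\int_0^\infty\ell\,dt:\ (y,m,b)\text{ tempered},\ y(0)=\eta\Bigr\}.\tag{4.5}$$

*Proof.* Choose $\max\{\lambda_*,0\}<\lambda<\lambda'<\nu$, and let $M$ correspond to $\lambda$ in (4.1). Choose $L>0$ such that $M_1:=Me^{\lambda L}\le\frac12e^{\lambda'L}$.

We first transfer (4.1) to $\delta$-close processes. Let $\pi\in\Pi_T$ be $\delta$-close, $s<T$, and $\eta\in\mathbb R^n$. Take a variation $(y_*,m,b)$ along the optimal pair satisfying (4.1). On $I=[s,\min\{s+L,T\}]$, let $y$ be the variation along $\pi$ with $y(s)=\eta$ that uses the inputs $(m,b)$ outside $E(\pi)$ and zero inputs on $E(\pi)$.

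The difference $\Delta=P(y-y_*)$ satisfies
$$\dot\Delta=\bigl(\dot PP^{-1}+\theta Pf_x(x,u)P^{-1}\bigr)\Delta+R,\qquad\Delta(s)=0.$$
Here $R$ is the sum of $P(\theta f_x(x,u)-f_x(x_*,u_*))y_*$ and $P$ times the difference of the input terms. Since $D(t)$ is convex, (B1) gives $|f(x,v)-f(x_*,v)|_t\le C_0\delta$. Therefore
$$\|R\|\le(\varkappa(\delta)+C_0\delta)M_1|\eta|_s\ \text{ outside }E(\pi),\qquad\|R\|\le3C_0M_1|\eta|_s\ \text{ on }E(\pi).$$
By Gronwall's inequality,
$$\max_I\|\Delta\|\le e^{3C_0L}M_1\bigl[(\varkappa(\delta)+C_0\delta)L+3C_0\delta\bigr]|\eta|_s.$$

Fix $\delta$ so small that the right-hand side is at most $\frac12|\eta|_s$. This choice does not depend on $T,\pi,s,\eta$. Then $|y|_t+a\le(M_1+1)|\eta|_s$ a.e. on $I$. If $s+L\le T$, we also have $|y(s+L)|_{s+L}\le e^{\lambda'L}|\eta|_s$.

Repeating the construction from the times $s+L,s+2L,\dots$ gives a variation along $\pi$ on $[s,T]$ with
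$$|y(t)|_t+a(t)\le(M_1+1)e^{\lambda'(t-s)}|\eta|_s.$$
By (B2) and the choice of $\omega$, the integrand defining $N_\pi$ is at most a constant times $e^{-\nu t}(|y|_t+a)$. Since $\lambda'<\nu$, we get $N_\delta(s,\eta)\le C'e^{-\nu s}|\eta|_s$. Theorem 2, applied to $\pm\eta$, proves (i).

For (ii), let $\psi$ solve (1.3) with $\psi^0=1$. Differentiating $\langle\psi,y\rangle$ along any variation gives

$$\langle\psi(0),y(0)\rangle-\int_0^T\ell\,dt=\langle\psi(T),y(T)\rangle-\int_0^T\Bigl[\int_Uh(t,v)\,m_t(dv)-b\,h(t,u_*)\Bigr]dt.\tag{4.6}$$

If $\psi\in\Psi$, the bracket is nonpositive by (1.4). For a tempered variation, $e^{-\nu T}|y(T)|_T\to0$ along some sequence $T\to\infty$. Thus (4.2), (4.3), and (4.6) give (4.4).

Conversely, assume (4.4). Given any inputs $(m,b)$ on $[0,T]$, solve (1.6) backward from $y(T)=0$ and extend the variation by zero. It is tempered, so the integral of the bracket in (4.6) is nonpositive. For measurable $A\subset[0,T]$, take first $m_t=\mathbf 1_A(t)\delta_v$, $b=0$, where $\delta_v$ is the Dirac measure, and then $m=0$, $b=\mathbf 1_A$. Since $h$ is continuous, we obtain $h\le0$ everywhere and $h(t,u_*(t))\ge0$ a.e. This is (1.4).

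Next, take the variation that has zero effort on $[0,T]$, has $y(T)=\eta$, and satisfies (4.1) with $s=T$ afterward. It is tempered. By (4.4), (4.6), and (4.2),
$$\langle\psi(T),\eta\rangle\ge\int_T^\infty\ell\,dt\ge-\frac{C_0(1+\rho/\nu)M}{\nu-\lambda}\,e^{-\nu T}|\eta|_T.$$
Replacing $\eta$ by $-\eta$ gives (4.3) with a constant independent of $\psi$. This proves (ii) and the first assertion of (iii).

Let $\Phi(\eta)$ denote the right-hand side of (4.5). It exceeds $-\infty$ by (4.1), and it is less than $+\infty$ by (i) and (ii). The tempered variations form a convex cone on which $\ell$ is linear. Thus $\Phi$ is concave and positively homogeneous. By (ii),
$$\Psi(0)=\{p:\langle p,\eta\rangle\ge\Phi(\eta)\text{ for all }\eta\}.$$
The linear majorants of such a function form a convex compact set, and the function is their pointwise minimum. This completes the proof of (iii). $\square$

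When a linear feedback achieves the stabilization, the multiplier is explicit.

**COROLLARY 2.** *Under the assumptions of Theorem 3, let $f$ and $g$ be continuously differentiable in a neighborhood of $G\times U$. Let $Q(t)$ be a measurable, locally bounded $d\times n$ matrix function that vanishes whenever $u_*(t)\notin\operatorname{int}U$. Define $Y_Q$ by*
$$\dot Y_Q=(f_x+f_uQ)Y_Q,\qquad Y_Q(0)=I,$$
*with derivatives taken along the optimal pair. If $e^{-\nu t}\|P(t)Y_Q(t)\|\to0$, then $\Psi$ has exactly one element, given by the convergent improper integral*

$$\psi(t)=[Y_Q(t)^\top]^{-1}\int_t^\infty e^{-\rho s}Y_Q(s)^\top\bigl(g_x+Q(s)^\top g_u\bigr)\,ds.\tag{4.7}$$

*For $Q\equiv0$, differentiability in $u$ is not needed, and (4.7) is (1.5).*

*Proof.* Let $\psi\in\Psi$. By (1.4), $Q^\top(f_u^\top\psi+e^{-\rho t}g_u)=0$ a.e. Hence
$$\frac d{dt}Y_Q^\top\psi=-e^{-\rho t}Y_Q^\top(g_x+Q^\top g_u).$$
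By (4.3), $Y_Q(t)^\top\psi(t)\to0$. Integration gives (4.7). $\square$

## 5. Case of a bounded optimal trajectory

From now on, $x_*$ takes values in a compact subset of $G$, and $\lambda_*$ is computed in the Euclidean norm. Consider the following assumption.

**(C)** We have $\rho>0$. For some $\varepsilon>0$, $V$ is bounded below on the points reachable from $x_0$ that lie within distance $\varepsilon$ of $x_*([0,\infty))$.

The lower bound holds, for instance, if all trajectories exist on $[0,\infty)$ and $g$ is bounded below. Assumption (C) implies (B1) and (B2) with $\nu=\rho$ and with $P$ a large multiple of $I$. The multiple does not affect $\lambda_*$, and (4.3) becomes $\|\psi(t)\|\le Ce^{-\rho t}$.

A *relaxed pair* $(\mu,x)$ consists of a weakly measurable family of probability measures $\mu_t$ on $U$ and a solution of $\dot x=f(x,\mu_t)$ on $[0,\infty)$. A measure in place of $v$ denotes integration over $U$. Convergence of relaxed pairs means locally uniform convergence of $x$ and weak convergence of $\mu_t(dv)\,dt$ on each $[0,T]\times U$.

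We use two standard facts [21]. The relaxed pairs with values in a given compact subset of $G$ form a compact metrizable space. Solutions of

$$\dot z=-f_x(x,\mu_t)^\top z\tag{5.1}$$

depend continuously, uniformly on bounded intervals, on the pair and on the initial or terminal value.

Let $\Omega$ be the set of limits of the shifts $(\delta_{u_*(s+\cdot)},x_*(s+\cdot))$ along sequences $s\to\infty$. It is nonempty, compact, and invariant under forward shifts.

Borrowing a term from Isaacs [13], we call a relaxed pair a *barrier* on an interval if some nonzero solution $z$ of (5.1) satisfies there

$$\langle z,f(x,v)\rangle\le0=\langle z,f(x,\mu_t)\rangle\quad\text{for a.a. }t\text{ and all }v\in U.\tag{5.2}$$

Thus a barrier is an abnormal extremal with zero Hamiltonian. It is a *$\lambda$-barrier* if (5.2) holds on $[0,\infty)$ with a solution $z$ such that $\|z(t)\|\le e^{-\lambda t}\|z(0)\|$ for all $t\ge0$. Condition (5.2) is preserved in the limit, because, given the inequality, the equality can be tested in integrated form.

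**THEOREM 4.** *Let $x_*$ take values in a compact subset of $G$, and let $\lambda\in\mathbb R$. Then $\lambda_*\ge\lambda$ if and only if $\Omega$ contains a $\lambda$-barrier.*

*Proof.* Write $(u_j,x_j)$ for the shift of the optimal pair by $s_j$. If $z_j$ solves (5.1) along this shift, every variation along it satisfies

$$\frac d{dt}\langle z_j,y\rangle=\int_U\langle z_j,f(x_j,v)\rangle\,m_t(dv)-b\,\langle z_j,f(x_j,u_j)\rangle.\tag{5.3}$$

The right-hand side is at most $a(t)r_j(t)$, where
$$r_j=\Bigl(\max_{v\in U}\langle z_j,f(x_j,v)\rangle\Bigr)^++\langle z_j,f(x_j,u_j)\rangle^-.$$
Suppose that the shifts converge to $(\mu,x)$ and that $z_j\to z$. Then

$$\int_0^Tr_j\,dt\to0\quad\Longleftrightarrow\quad\text{(5.2) holds on }[0,T].\tag{5.4}$$

Indeed, the first term of $r_j$ converges uniformly, and its limit vanishes exactly when the inequality in (5.2) holds. In that case $\langle z_j,f(x_j,u_j)\rangle^+\to0$ uniformly. The integral of the second term then tends to $-\int_0^T\langle z,f(x,\mu_t)\rangle\,dt$, which vanishes exactly when the equality in (5.2) holds.

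*Step 1: a barrier obstructs stabilization.* Let shifts by $s_j\to\infty$ converge to a $\lambda$-barrier with $\|z(0)\|=1$. Suppose that (4.1) can be achieved with a rate $\lambda'<\lambda$. Take $z_j(0)=z(0)$, and let $y_j$ be the shift of the variation in (4.1) with $s=s_j$ and $\eta=-z(0)$. For fixed $T$, (5.3) and (5.4) give
$$\langle z_j(T),y_j(T)\rangle\le-1+o(1).$$
Hence $1\le Me^{(\lambda'-\lambda)T}$ for every $T$, which is false. Thus $\lambda_*\ge\lambda$.

For the rest of the proof, assume that $\Omega$ contains no $\lambda$-barrier.

*Step 2: reduction to a finite interval.* We claim that there is $L>0$ such that

$$\|z(L)\|>2e^{-\lambda L}\|z(0)\|\tag{5.5}$$

whenever a pair in $\Omega$ and a nonzero $z$ satisfy (5.1) and (5.2) on $[0,L]$.

Otherwise, for each integer $i\ge1$ there is a counterexample $z_i$ with $L=i$. The functions $\varphi_i(t)=\ln\|z_i(t)\|+\lambda t$ have a common Lipschitz constant $\Lambda$, and $\varphi_i(i)\le\varphi_i(0)+\ln2$. In the manner of Pliss's lemma [17], let $t_i$ maximize $\varphi_i(t)-t/\sqrt i$ on $[0,i]$. The maximum exceeds the value at $t=i$ by at least $\sqrt i-\ln2$. Therefore
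$$(\Lambda+1)(i-t_i)\ge\sqrt i-\ln2,$$
and $i-t_i\to\infty$. Moreover,
$$\varphi_i(t_i+t)\le\varphi_i(t_i)+t/\sqrt i\quad\text{for }0\le t\le i-t_i.$$
Shift by $t_i$, normalize $z_i(t_i)$, and take a convergent subsequence. The limit is a $\lambda$-barrier in $\Omega$, a contradiction.

*Step 3: steering over one interval.* We claim that there is an integer $j$ with the following property. For all $s\ge j$ and all unit vectors $\eta$, some variation on $[s,s+L]$ satisfies

$$y(s)=\eta,\qquad m_t(U)\le j,\qquad b\le j,\qquad\|y(s+L)\|\le\tfrac12e^{\lambda L}.\tag{5.6}$$

Otherwise, for each $j$ this fails for some $s_j\ge j$ and some unit vector $\eta_j$. The endpoints allowed by the first three conditions form a convex set that misses the ball of radius $\frac12e^{\lambda L}$. Hence some unit vector $\zeta_j$ has scalar product at most $-\frac12e^{\lambda L}$ with all these endpoints.

Let $z_j$ solve (5.1) along the shift by $s_j$, with $z_j(L)=\zeta_j$. Maximize (5.3) pointwise over the allowed inputs, using a measurable selection of a maximizing $v$. This gives
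$$\langle z_j(0),\eta_j\rangle+j\int_0^Lr_j\,dt\le-\tfrac12e^{\lambda L}.$$
The vectors $z_j(0)$ are bounded. Consequently $\int_0^Lr_j\,dt\to0$ and $\|z_j(0)\|\ge\frac12e^{\lambda L}$. By (5.4), a limit point is a pair in $\Omega$ that is a barrier on $[0,L]$ and violates (5.5). This proves the claim.

*Step 4: concatenation.* The variations in (5.6) are uniformly bounded by Gronwall's inequality. Scaling and concatenating them gives (4.1) for $s\ge j$ with the rate $\lambda-(\ln2)/L$. For $s<j$, use zero effort until time $j$, which changes only the constant. Hence $\lambda_*<\lambda$. $\square$

Theorems 3 and 4 together give the following.

**COROLLARY 3.** *Let $(u_*,x_*)$ be optimal, let $x_*$ take values in a compact subset of $G$, and let (C) hold. If $\Omega$ contains no $\rho$-barrier, then all conclusions of Theorem 3 hold with $\nu=\rho$. In particular, some normal multiplier satisfies*
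$$\|\psi(t)\|\le Ce^{-\rho t},\qquad\lim_{t\to\infty}\psi(t)=0,\qquad\lim_{t\to\infty}\langle\psi(t),x_*(t)\rangle=0.$$

In Example 1, (5.2) reads $zv\le0$ for all $v\in[-1,1]$. There is no barrier, so $\lambda_*=-\infty$. Corollary 2 with $Q=-\beta$ gives the correct multiplier $\psi(t)=\int_t^\infty\rho e^{-\rho s}ds$ for every $\rho>0$.

In Example 2, $z(t)=e^{-\beta t}$ satisfies (5.2), so $\lambda_*=\beta$. Thus normality can fail at $\rho=\lambda_*$ and at every smaller positive rate.

The next theorem shows that the condition is sharp for a whole class of problems. It is an analogue of Gauvin's theorem [11] on bounded sets of Lagrange multipliers. It concerns all optimal pairs together; we do not claim that $\rho>\lambda_*$ is necessary for a single pair to have a normal multiplier.

**THEOREM 5.** *Let $\rho>0$, $U$ be convex, $f$ affine in $u$, and $g$ concave in $u$. Let $X\subset G$ be a compact set that no trajectory starting in $X$ leaves. Then the following statements about optimal pairs with initial states in $X$ are equivalent:*

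*(i) each of them has $\lambda_*<\rho$;*

*(ii) for each of them, $\Psi(0)$ is nonempty and bounded;*

*(iii) none of them is a $\rho$-barrier.*

*Proof.* Assumption (C) holds because $g$ is bounded on $X\times U$. So (i) implies (ii) by Theorem 3.

If an optimal pair is a $\rho$-barrier with solution $z$, and $\psi\in\Psi$, then $\psi+\alpha z\in\Psi$ for all $\alpha\ge0$. Thus $\Psi(0)$ is empty or unbounded. So (ii) implies (iii).

Finally, suppose that some optimal pair has $\lambda_*\ge\rho$. By Theorem 4, a sequence of its shifts $(u_j,x_j)$ converges to a $\rho$-barrier $(\mu,x)$. Each shift is optimal for its own initial state. Let $u(t)\in U$ be the barycenter of $\mu_t$. Since $f$ is affine in $u$, $(u,x)$ is an ordinary pair and a $\rho$-barrier.

For a fixed control, the payoff is continuous in the initial state on $X$. Hence $V$ is lower semicontinuous on $X$. By Jensen's inequality,
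$$J(x,u)\ge\int_0^\infty e^{-\rho t}g(x,\mu_t)\,dt=\lim_jJ(x_j,u_j)=\lim_jV(x_j(0))\ge V(x(0)).$$
So $(u,x)$ is optimal, and (iii) fails. $\square$

We finish with three classes in which $\lambda_*$ is easily estimated.

**COROLLARY 4.** *Let $(u_*,x_*)$ be optimal, and let $x_*$ take values in a compact subset of $G$.*

*(i) Let $G=\mathbb R^n$, $f=Fx+u$, $U$ be convex, and $\rho>0$. Let $W$ be the set of initial states that admit a bounded trajectory. If all limit points of $x_*(t)$ as $t\to\infty$ lie in $\operatorname{int}W$, then (C) holds and $\lambda_*\le0$.*

*(ii) Let $G=\mathbb R^2$, and let the system be $\dot q=p$, $\dot p=F(q,p)+u$ with $U=[-c,c]$. If $|F(q,0)|<c$ for all $q$, then $\lambda_*=-\infty$.*

*(iii) Let $f$ be affine in $u$, let $x_*(t)\to\bar x$, and let $f(\bar x,\bar u)=0$ with $\bar u\in\operatorname{int}U$. Put $A=f_x(\bar x,\bar u)$ and $B=f_u(\bar x,\bar u)$, and let $B$ be injective. Then $\lambda_*$ is at most the largest real part of an uncontrollable eigenvalue of $(A,B)$. If $(A,B)$ is controllable, then $\lambda_*=-\infty$.*

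*Proof.* (i) We have $x_*(T)\in\operatorname{int}W$ for large $T$. The flow of $u_*$ from time $t$ to time $T$ is an affine bijection, and the preimage of $W$ under it lies in $W$. Hence the closure of the whole trajectory is a compact subset of $\operatorname{int}W$.

Each point of $\operatorname{int}W$ is interior to a simplex with vertices in $W$. Convex combinations of bounded trajectories from the vertices give uniformly bounded trajectories from the whole simplex. So $V$ is bounded below there, and (C) follows by compactness.

Suppose that $(\mu,x)\in\Omega$ is a $\lambda$-barrier with $\lambda>0$. For any bounded trajectory $\tilde x$, the function $\langle z,\tilde x-x\rangle$ is nonincreasing by (5.2) and tends to zero. Hence $\langle z(0),\xi-x(0)\rangle\ge0$ for all $\xi\in W$. This contradicts $x(0)\in\operatorname{int}W$. By Theorem 4, $\lambda_*\le0$.

(ii) We show that there is no bounded barrier on $[0,\infty)$. Along a barrier,
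$$z_1p+z_2F(q,p)+c|z_2|=0,\qquad\dot z_2=-z_1-F_pz_2,$$
and $\dot p=F+c\operatorname{sign}z_2$ wherever $z_2\ne0$. The first identity shows that $p$ and $z_2$ have the same zeros. The second shows that these zeros are isolated and that $z_2$ changes sign at each of them.

Near such a zero, $\dot p$ has the sign of $z_2$, so $p$ does not change sign there. Thus $p$ has one sign throughout. Suppose that $p\ge0$, the other case being symmetric. Since $q$ is bounded and $p$ is Lipschitz, $p(t)\to0$. Hence $|F(q,p)|\le c-\varepsilon$ for large $t$, with some $\varepsilon>0$.

If $z_2>0$ at one such time, then $p$ is positive and increases as long as $z_2>0$. So $z_2$ never vanishes again, and $\dot p\ge\varepsilon$ from then on. Otherwise, $\dot p\le-\varepsilon$ for a.a. large $t$. Both cases contradict $p\to0$.

(iii) For every pair in $\Omega$, we have $x\equiv\bar x$. The barycenter of $\mu_t$ is $\bar u$ a.e., because $B$ is injective. Relations (5.1) and (5.2) become $\dot z=-A^\top z$ and $B^\top z\equiv0$. So $z$ lies in the largest $A^\top$-invariant subspace of $\ker B^\top$. The eigenvalues of $A^\top$ on this subspace are the uncontrollable ones, and Theorem 4 gives the assertion. $\square$

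For linear systems, [3, Corollary 7] requires $\|g_x\|\le C(1+\|x\|^r)$ and $\rho>(r+1)\lambda_F$, where $\lambda_F$ is the largest real part of an eigenvalue of $F$. For the trajectories in Corollary 4(i), normality and both transversality conditions hold for every $F$ and every $\rho>0$, with no growth condition on $g$. Under (C), the same is true in case (ii), which includes an inverted pendulum whose motor is strong enough to hold it in any position with some margin.
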